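\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Sharp Convergence Conditions for Time-Varying\\ Simulated Annealing Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerber and Bornn proved that simulated annealing with a time-varying Markov kernel converges almost surely when the temperatures satisfy $\sum T_n\log n<\infty$. We find the condition on the temperatures and on the minorization constants of the kernels that is necessary and sufficient for convergence with all such kernels. For shrinking kernels it remains sufficient for every derandomized algorithm that keeps some randomness, with no continuity or level set assumption on the objective. With the usual random walk kernels, the Monte Carlo algorithm only needs $T_n\log n\downarrow0$, which is sharp in dimension $d\geq2$. We also show that the randomness cannot be removed: the univariate theorem for the deterministic algorithm does not extend to any $d\geq2$, even for Sobol' points and Cauchy proposals. For a class of objectives with distinct stationary values, we determine how fast the kernel of that algorithm may shrink.

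\textit{Keywords:} Cooling schedules; Digital sequences; Global optimization; Simulated annealing
\end{abstract}

\section{Introduction}

Simulated annealing (SA) searches for the supremum $\varphi^*$ of a function $\varphi$ on a set $\X\subset\R^d$. At time $n$ a move is proposed from a Markov kernel $K_n$, and a Metropolis test at temperature $T_n$ determines the new state $X^n$. On finite spaces, \citet{Hajek} characterized the cooling schedules for which $\varphi(X^n)\to\varphi^*$ in probability. On continuous spaces, convergence in probability was proved by \citet{Belisle} for a fixed kernel, and by \citet{Yang} for kernels that shrink over time, such as those of \citet{Ingber}.

As far as we know, the strongest almost sure results for time-varying kernels are those of \citet{GB18}. They also cover the derandomized algorithm of \citet{GB17}, in which the first $R$ digits of each input number come from a low discrepancy sequence and the others are random. Their Theorem 1 treats Monte Carlo SA ($R=0$) with kernel densities bounded below by a non-summable sequence. Their Theorem 2 treats every finite $R$, for continuous objectives whose level sets have bounded Minkowski content and under further conditions on the kernels. Their Theorem 3 treats the deterministic case $R=\infty$, but only for $d=1$. All three assume $\sum T_n\log n<\infty$, which excludes even $T_n=1/n$.

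This paper makes three contributions. First, we replace their condition on the temperatures by one that is necessary and sufficient (Theorem \ref{th1}). We show that it suffices for every finite $R$ as soon as $\varphi^*$ is the essential supremum of $\varphi$ (Theorem \ref{th3}). Second, for Monte Carlo SA with reversible kernels, which include all their examples, we prove almost sure convergence for schedules as slow as $T_n=1/(\log n\,\log\log n)$ (Theorem \ref{th2}). The kernels may shrink as fast as before, and the conclusion fails for $T_n=c/\log n$. Third, we answer negatively the question of whether their Theorem 3 extends to $d\geq2$ (Theorem \ref{th4}). We complement this with the exact rate at which the kernel may shrink for a smaller class of objectives (Theorem \ref{th5}).

Several ideas are borrowed. Bounding the downward moves through the acceptance variables, and using nets to reach a neighbourhood of the optimum, comes from \citet{GB17,GB18}. The proof of Theorem \ref{th2} uses the identity behind the equality of \citet{Jarzynski} and annealed importance sampling \citep{Neal}, together with the splitting of \citet{Nummelin}. It is well known that low discrepancy inputs can mislead a Markov chain sampler \citep[see][]{OT}. Convergence results for a different optimizer with such inputs, which adapts its step size, are given by \citet{AJT}.

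Section \ref{sec2} describes the algorithms. Section \ref{sec3} states the results, which Section \ref{sec4} applies to standard kernels. The remaining proofs are in Section \ref{sec5}.

\section{Setting}\label{sec2}

\subsection{Notation and conventions}

The state space $\X\subset\R^d$ is a bounded Borel set of positive volume, and $\lambda$ is the uniform distribution on it. Norms and distances refer to the supremum norm, and $B_r(x)=\{y\in\X:\|y-x\|\leq r\}$. We write $\N=\{0,1,\dots\}$ and $\X_l=\{x\in\X:\varphi(x)=l\}$. Let $\Phi$ be the set of Borel functions $\varphi:\X\to\R$ such that $\varphi^*=\sup\varphi$ is finite and $\lambda(\varphi>l)>0$ for all $l<\varphi^*$.

A \emph{range} is a finite set $J$ of consecutive integers, and $\bar J=J\cup\{\min J-1\}$. Given a base $b\geq2$, a \emph{block} of length $b^m$ is a range $\{ab^m,\dots,(a+1)b^m-1\}$ with $a\in\N$, and \emph{epoch} $k$ is the range $\{b^k,\dots,b^{k+1}-1\}$.

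We denote by $K_{n,i}(x,y_{1:i-1},\cdot)$ the law of $y_i$ given $y_1,\dots,y_{i-1}$ under $K_n(x,\dd y)$. The inverse Rosenblatt transformation $y=F_{K_n}^{-1}(x,u)$ takes for $y_i$ the $u_i$-quantile of this law, successively for $i=1,\dots,d$.

\subsection{Simulated annealing algorithms}

Given $X^0=x^0\in\X$ and inputs $(U^n,V^n)\in[0,1)^d\times[0,1)$, let
\[
Y^n=F_{K_n}^{-1}(X^{n-1},U^n),\qquad
X^n=\begin{cases}Y^n&\text{if }V^n\leq\exp\{(\varphi(Y^n)-\varphi(X^{n-1}))/T_n\},\\ X^{n-1}&\text{otherwise,}\end{cases}
\]
where $T_n>0$. Write $\varphi_n=\varphi(X^n)$. Whatever the outcome of the test,
\begin{equation}\label{basic}
\varphi_n\geq\varphi(Y^n),\qquad \varphi_n\geq\varphi_{n-1}-\ell_n,\qquad\text{where }\ell_n=T_n\log(1/V^n).
\end{equation}
We call the algorithm \emph{consistent} if $\varphi_n\to\varphi^*$ almost surely for all $\varphi\in\Phi$ and all $x^0\in\X$.

\subsection{Derandomized inputs}

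A $b$-ary box is a product of intervals $[ab^{-j},(a+1)b^{-j})\subseteq[0,1)$ with $a,j\in\N$. A sequence in $[0,1)^s$ is a $(t,s)$-sequence in base $b$ if, for all $j\in\N$, each $b$-ary box of volume $b^{-j}$ receives exactly $b^t$ points from each block of $b^{j+t}$ indices.

As in \citet{GB18}, we fix a $(t,d)$-sequence $(u^n)_{n\geq0}$ and a $(0,1)$-sequence $(v^n)_{n\geq0}$ with $v^0=0$, both in base $b$. For $R\in\N$, the inputs $(U^n,V^n)$ are independent, and each is uniform on the $b$-ary cube of side $b^{-R}$ that contains $(u^n,v^n)$. Thus $R=0$ is Monte Carlo SA. For $R=\infty$ we set $(U^n,V^n)=(u^n,v^n)$. Since $v^0$ is the only one of the first $b^k$ terms in $[0,b^{-k})$, we then have $\ell_n\leq T_n\log(bn)$.

\section{Consistency of time-varying SA algorithms}\label{sec3}

\subsection{Consistency of Monte Carlo SA}

The basic assumption on the kernels is the following.
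\begin{itemize}
\item[$(A_1)$] There are constants $\kappa_n>0$ such that $K_n(x,\cdot)\geq\kappa_n\lambda$ for all $x\in\X$ and $n\geq1$.
\end{itemize}
Let $\kappa(J)=\sum_{n\in J}\kappa_n$, $\tau_n=T_1+\dots+T_n$ and $J_j(\epsilon)=\{n\geq1:j\epsilon\leq\tau_n<(j+1)\epsilon\}$. Our criterion consists of three conditions.
\begin{itemize}
\item[$(B_1)$] $\sum_n\kappa_n=\infty$.
\item[$(B_2)$] $\sum_n e^{-\epsilon/T_n}<\infty$ for all $\epsilon>0$.
\item[$(B_3)$] $\sum_{j\in\N:\,j\epsilon<\tau_\infty}\exp\{-c\,\kappa(J_j(\epsilon))\}<\infty$ for all $c,\epsilon>0$.
\end{itemize}
The first ensures that good points are proposed, and the second that large downward moves stop. The third ensures that a good point is proposed before small downward moves can accumulate.

\begin{thm}\label{th1}
Let $R=0$.
\begin{itemize}
\item[(i)] Under $(A_1)$ and $(B_1)$--$(B_3)$ the algorithm is consistent.
\item[(ii)] Let $\X=[0,1]^d$ and $0<\kappa_n\leq1/2$. If one of $(B_1)$--$(B_3)$ fails, there are kernels satisfying $(A_1)$, with densities continuous on $\X^2$, such that $\P(\varphi_n\to\varphi^*)<1$ for $\varphi(x)=x_1$ and $x^0=0$.
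\end{itemize}
\end{thm}

\begin{proof}
(i) Given the past, $\varphi(Y^n)>l$ has probability at least $\kappa_n\lambda(\varphi>l)$. Hence Lemma \ref{lem1} below applies.

(ii) For $0<h\leq1/4$, let $Q_h(x,\cdot)$ draw $y_1$ from the symmetric triangular density on $[(x_1-2h)^+,(x_1-2h)^++h]$, and the other coordinates uniformly. Then $x_1-2h\leq y_1\leq\max(x_1-h,h)$. Take $K_n=\kappa_n\lambda+(1-\kappa_n)Q_{h_n}$. When $R=0$ the law of the chain does not depend on how $K_n$ is sampled. We may therefore select the component by independent coins, and we call a step \emph{local} if it uses $Q_{h_n}$.

If $(B_1)$ fails, take $h_n=1/4$. With probability $\prod(1-\kappa_n)>0$ all steps are local, and then $\varphi_n\leq1/4$ for all $n$.

If $(B_2)$ fails, it fails for some $\epsilon\leq1/2$. Take $h_n=\epsilon/2$. By the second Borel--Cantelli lemma, infinitely many local steps have $V^n\leq e^{-\epsilon/T_n}$. Each is accepted and gives $\varphi_n\leq1-\epsilon/2$.

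Suppose that $(B_2)$ holds and $(B_3)$ fails for $(c,\epsilon)$. Then $T_n\to0$ and $\tau_\infty=\infty$. Take $h_n=\min(T_n,1/4)$ and $\gamma=\min(1/2,c/2,\epsilon/100)$, and write $J_j=J_j(\epsilon)$. Let $H_j$ be the event that no non-local step in $J_j$ proposes $y_1>1-\gamma$. Then
\[
\P(H_j)=\prod_{n\in J_j}(1-\gamma\kappa_n)\geq e^{-c\kappa(J_j)}.
\]
Let $\chi_n$ indicate that step $n$ is local and $V^n\leq e^{-2}$; such a step is accepted. Given $H_j$, the $\chi_n$ are independent with means at least $1/15$. Since $\sum_{J_j}T_n\to\epsilon$, the sum $\sum_{J_j}T_n\chi_n$ has conditional mean at least $\epsilon/30$ for large $j$, and its conditional variance tends to zero. The independent events $H_j\cap\{\sum_{J_j}T_n\chi_n>\gamma\}$ thus have probability at least $\P(H_j)/2$ for large $j$, and infinitely many of them occur. On such an event, with $j$ large, $\varphi_n$ cannot stay above $1-\gamma$ on $\bar J_j$, because it would then be non-increasing there and lose more than $\gamma$. Hence $\liminf\varphi_n\leq1-\gamma$ almost surely.
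\end{proof}

\begin{rem}\label{rem1}
Conditions $(B_2)$ and $(B_3)$ hold when $\sum T_n<\infty$, so part (i) contains Theorem 1 of \citet{GB18}. If $T_n\to0$ and $\tau_\infty=\infty$, then $\sum_{J_j(\epsilon)}T_n\log\tau_n\sim\epsilon\log j$. So $(B_3)$ holds if $T_n\log\tau_n=o(\kappa_n)$ and fails if $\kappa_n=O(T_n\log\tau_n)$. For $\kappa_n\asymp n^{-a}$ with $0\leq a<1$, one may take $T_n=o(n^{-a}/\log n)$. For $\kappa_n\asymp1/n$, one may take $T_n=o(1/(n\log\log n))$. In neither case can $o$ be replaced by $O$.
\end{rem}

The kernels in part (ii) push the chain downhill. Truncated symmetric random walks have the following additional property, which allows much slower cooling.
\begin{itemize}
\item[$(A_2)$] $K_n(x,\dd y)=k_n(x,y)\lambda(\dd y)/Z_n(x)$, where each $k_n$ is bounded and symmetric, and $\zeta\leq Z_n\leq Z_{n+1}\leq1$ on $\X$ for a constant $\zeta>0$.
\end{itemize}
The bound on $k_n$ may grow arbitrarily fast with $n$. It grows faster than any power of $n$ for typical choices of the kernel in Section \ref{secASA}.

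\begin{thm}\label{th2}
Let $R=0$ and assume $(A_1)$ and $(A_2)$. Let $(T_n)$ be non-increasing, with
\begin{equation}\label{logcool}
T_n\log n\to0,\qquad \sum_{n\geq1}\min\Big(\kappa_{n+1},\,1-\frac{T_{n+1}}{T_n}\Big)=\infty.
\end{equation}
Then the algorithm is consistent.
\end{thm}

\begin{rem}\label{rem2}
If $\inf n\kappa_n>0$ and $T_n\log(n+1)$ decreases to zero, however slowly, then \eqref{logcool} holds. Indeed $1-T_{n+1}/T_n\geq1-\log(n+1)/\log(n+2)\sim1/(n\log n)$.
\end{rem}

\subsection{Consistency of derandomized SA}

From here on $\X=[0,1]^d$, except in Lemmas \ref{lem1} and \ref{lem3} and in the proof of Theorem \ref{th2}.

\subsubsection{Assumptions and additional notation}

For finite $R$ we need one more assumption.
\begin{itemize}
\item[$(C_1)$] For all $\delta>0$, $\eta_n(\delta):=\sup_{i,x,y_{1:i-1}}K_{n,i}(x,y_{1:i-1},\{y_i:|y_i-x_i|\geq\delta\})\to0$.
\end{itemize}
The other assumptions concern $R=\infty$. We call $z\in\X$ \emph{regular} if $\varphi$ is $C^1$ on a neighbourhood of $z$ in $\X$ and, for some $i$, either $z_i<1$ and $\partial_i\varphi(z)>0$, or $z_i>0$ and $\partial_i\varphi(z)<0$. All other points are called \emph{stationary}. The Minkowski content of a set $S$ is $M(S)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\lambda(\dist(\cdot,S)\leq\epsilon)$.
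\begin{itemize}
\item[$(C_2)$] $K_n(x,\dd y)=\prod_{i=1}^d f_n(y_i-x_i)\,\dd y_i/m_n(x_i)$. Here $f_n$ is a positive, even, continuous probability density on $[-1,1]$ that is non-increasing on $[0,1]$, and $m_n(x)=\int_0^1f_n(y-x)\dd y$. We set $\alpha_n=f_n(1)$.
\item[$(C_3)$] The density $f_n$ does not change within an epoch. There is a $D<\infty$ with $f_n(h)\leq Df_n(2h)$ for all $n$ and $h\in[0,1/2]$. Moreover $f_n/\alpha_n\to f_\infty$ locally uniformly on $(0,1]$, where $\int_0^1f_\infty=\infty$.
\item[$(U)$] In every block of length $b^m$ and for every $i$, the numbers $u_i^n$ are at mutual distance at least $b^{-m}$ modulo 1.
\item[$(D_1)$] $\varphi$ is continuous and $\sup_{l<\varphi^*}M(\X_l)<\infty$.
\item[$(D_2)$] $\varphi$ is continuous and, for $l<\varphi^*$, $\X_l$ contains at most one stationary point. If it contains one, then this point lies in $(0,1)^d$, $\X_l$ contains no vertex of $\X$, and $\X_l$ meets each face of dimension $j\in\{1,\dots,d-1\}$ in a set of $j$-dimensional measure zero.
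\end{itemize}

\subsubsection{Discussion of the assumptions}

Condition $(C_1)$ says that the kernels shrink, at no prescribed rate. It follows from conditions $(C_4)$ and $(C_5)$ of \citet{GB18}, which require the conditional densities to tend to zero when $y$ is away from $x$. For $d\geq2$ that requirement has to be read coordinate by coordinate. Otherwise it would apply to the density of $y_1$ everywhere, since $y_2$ alone can keep $y$ away from $x$. Conditions $(C_2)$ and $(C_3)$ are checked for standard kernels in Section \ref{sec4}.

Condition $(U)$ holds for digital sequences in a prime base with non-singular upper triangular generating matrices, such as those of Sobol' and Faure \citep[Chapter 8]{DP}. Within a block of length $b^m$, the first $m$ digits of $u_i^n$ then take all possible values, while the later digits do not change.

Condition $(D_1)$ is the assumption of \citet{GB17,GB18}. Condition $(D_2)$ is generic among $C^2$ functions with no stationary point on the boundary (Lemma \ref{lem5}), and it places no limit on the number of local maxima.

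\subsubsection{Main results}

\begin{thm}\label{th3}
Assume $(A_1)$ with $(\kappa_n)$ non-increasing, $(B_1)$--$(B_3)$ and $(C_1)$. Then the algorithm is consistent for every $R\in\N$.
\end{thm}

\begin{rem}
This contains Theorem 2 of \citet{GB18}, whose assumptions give $(A_1)$ with $\kappa_n=c/n$. The cooling condition is weaker, and the kernel may change at every step. We need neither $(D_1)$ nor any continuity of the kernels or of their Rosenblatt transformations.
\end{rem}

The next result shows that $R$ must be finite. Its kernel, its shrinking rate and its class of objectives are those considered by \citet[Theorem 3 and Corollary 1]{GB18} for the deterministic algorithm.

\begin{thm}\label{th4}
Let $d\geq2$ and $R=\infty$, and suppose that the numbers $u_1^n$ are distinct, as they are under $(U)$. Let $K_n$ be the Cauchy kernel, given by $(C_2)$ with $f_n(h)\propto(\sigma_n^2+h^2)^{-1}$, where $\sigma_n$ is constant on epochs, $\sigma_n\to0$ and $n\sigma_n^d\to\infty$. There is a countable set $E\subset\R$ with the following property. For every $x^0\in(0,1)^d$ with $x_1^0\notin E$, and every schedule with $T_n\log n\to0$, there is a function $\varphi$ satisfying $(D_1)$ such that
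\[
\varphi^*=1\qquad\text{and}\qquad\varphi_n<0\quad\text{for all }n.
\]
\end{thm}

In this example the chain hops between finitely many locations of equal limiting height. It leaves each location before the input that would carry it from there to the maximum arrives. Under $(D_2)$ this cannot happen, and convergence is decided by the rate at which the kernel shrinks.

\begin{thm}\label{th5}
Let $d\geq1$ and $R=\infty$. Assume $(C_2)$, $(C_3)$, $(U)$ and $\sum T_n\log n<\infty$.
\begin{itemize}
\item[(i)] If $\limsup n\alpha_n^d=\infty$, then $\varphi_n\to\varphi^*$ for all $x^0$ and all $\varphi$ satisfying $(D_2)$.
\item[(ii)] Let $t=0$ and $u^0=0$, as for the Faure sequence. If $\limsup n\alpha_n^d<\infty$, then convergence to $\varphi^*$ fails for some $x^0$ and some smooth $\varphi$ satisfying $(D_2)$.
\end{itemize}
\end{thm}

\begin{rem}
For finite $R$ the rate $\alpha_n\asymp n^{-1/d}$ is allowed, so the deterministic algorithm does need heavier tails. For $d=1$, Theorem \ref{th5} does not contain Theorem 3 of \citet{GB18}, which allows several stationary points on a level and does not use $(U)$.
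\end{rem}

\section{Examples}\label{sec4}

Both examples have the form $(C_2)$, with a scale $\sigma_n$ that is non-increasing and tends to zero.

\subsection{Student's t random walks}

\begin{corollary}\label{cor1}
Let $f_n(h)\propto(\nu\sigma_n^2+h^2)^{-(\nu+1)/2}$ with $\nu>0$, and set $a_n=\sigma_n^\nu$. Then $\alpha_n\asymp a_n$, and $(A_1)$ holds with $\kappa_n=ca_n^d$ for some $c>0$. Conditions $(A_2)$ and $(C_1)$ hold, and so does $(C_3)$ if $\sigma_n$ is constant on epochs.

Suppose further that $R=0$, that $\inf na_n^d>0$, and that $T_n\log(n+1)$ is non-increasing with limit $\eta$. Then the algorithm is consistent if $\eta=0$. It is not consistent if $\eta>0$ and $d\geq2$.
\end{corollary}

In particular, Theorem \ref{th3} applies for every $\nu$. In the derandomized setting, \citet{GB18} treated $\nu=1$ and left $\nu>1$ open.

\subsection{Adaptive simulated annealing}\label{secASA}

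The kernel of \citet{Ingber} corresponds to $f_n(h)\propto(\sigma_n+|h|)^{-1}$.

\begin{corollary}\label{cor2}
For this kernel, all the statements of Corollary \ref{cor1} hold with $a_n=1/\log(1+1/\sigma_n)$.
\end{corollary}

For example, Monte Carlo SA with Ingber's scale $\sigma_n=\exp(-n^{1/d})$ is consistent for $T_n=\{\log(n+1)\}^{-1-\delta}$, whatever $\delta>0$.

\section{Proofs and auxiliary results}\label{sec5}

\subsection{Preliminaries}

\begin{lemma}\label{lem1}
Let $R\in\N$ and $\varphi\in\Phi$, and assume $(B_1)$--$(B_3)$. Suppose that for each $l<\varphi^*$ there are $c,C>0$ such that, for all ranges $J$ of positive integers,
\begin{equation}\label{hit}
\P\big(\varphi(Y^n)\leq l\text{ for all }n\in J\big)\leq Ce^{-c\kappa(J)}.
\end{equation}
Then $\varphi_n\to\varphi^*$ almost surely.
\end{lemma}

\begin{proof}
Fix $l<\varphi^*$. Since $V^n$ is at least $b^{-R}$ times a uniform variable, $\ell_n\leq T_n(R\log b+E_n)$ with $E_n$ independent standard exponential variables.

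If $\tau_\infty<\infty$, then $\sum\ell_n<\infty$ almost surely. By \eqref{hit} and $(B_1)$, $\varphi(Y^n)>l$ infinitely often. So \eqref{basic} gives $\liminf\varphi_n\geq l$.

If $\tau_\infty=\infty$, fix $\epsilon>0$ and write $J_j=J_j(\epsilon)$. By $(B_2)$, $T_n\to0$, so for large $j$ the range $J_j$ is non-empty and $\sum_{J_j}T_n\leq2\epsilon$. Let $\theta=1/(2\max_{J_j}T_n)$. As $(1-s)^{-1}\leq e^{2s}$ on $[0,1/2]$,
\[
\P\Big(\sum_{J_j}T_nE_n>6\epsilon\Big)\leq e^{-6\epsilon\theta}\prod_{J_j}(1-\theta T_n)^{-1}\leq e^{-2\epsilon\theta}\leq\sum_{J_j}e^{-\epsilon/T_n}.
\]
We apply the Borel--Cantelli lemma, using $(B_2)$ for this bound and $(B_3)$ for \eqref{hit}. Almost surely, for all large $j$, we have $\sum_{J_j}\ell_n\leq(6+2R\log b)\epsilon$ and $\varphi(Y^n)>l$ for some $n\in J_j$. By \eqref{basic}, $\varphi_n\geq l-2(6+2R\log b)\epsilon$ on $J_{j+1}$. Let $\epsilon\downarrow0$ and $l\uparrow\varphi^*$ along sequences.
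\end{proof}

The next lemma is a standard consequence of the net property.

\begin{lemma}\label{lem2}
There is a constant $C=C(b,t,d)$ such that, for every range $J\subset\N$ and every product of intervals $Q\subseteq[0,1]^d$,
\[
C^{-1}|J|\lambda(Q)-C\leq\#\{n\in J:u^n\in Q\}\leq C|J|\lambda(Q)+C.
\]
\end{lemma}

\begin{proof}
For a $b$-ary box of volume $b^{-j}$, cutting $J$ into blocks of length $b^{j+t}$ and two remainders shows that the count is within $2b^t$ of $|J|b^{-j}$. A subinterval of $[0,1)$ of length $h>0$ contains a $b$-ary interval of length at least $h/(3b)$, and it is covered by two of length at most $bh$. Taking products gives the result. Boxes of volume zero follow by monotonicity.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem3}
Under the assumptions of Theorem \ref{th2}, let $\varphi\in\Phi$ and start the chain at time $m\geq1$ from a law bounded by $H\lambda$. Set $L=\liminf\varphi_n$ and $\theta_n=1-T_{n+1}/T_n$. Then
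\begin{itemize}
\item[(a)] $\E(\varphi_m-L)^+\leq HT_m/\zeta$;
\item[(b)] almost surely, $\sum_n\theta_n\ind\{\varphi_n>l\}<\infty$ for all $l>L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_n$ be the transition kernel of step $n$. It is reversible with respect to $Z_ne^{\varphi/T_n}\lambda$, because $k_n(x,y)\min(e^{\varphi(x)/T_n},e^{\varphi(y)/T_n})$ is symmetric. For $n\geq m$ define
\[
W_n=\sum_{k=m+1}^n\frac{\varphi_k-\varphi_{k-1}}{T_k},\qquad \mu_n(\dd x)=\E\big[e^{-W_n};X^n\in\dd x\big].
\]
By the Markov property,
\[
\mu_n(\dd y)=e^{-\varphi(y)/T_n}\int\mu_{n-1}(\dd x)\,e^{\varphi(x)/T_n}P_n(x,\dd y).
\]
Let $C=H/\zeta$, so that $\mu_m\leq CZ_m\lambda$. If $\mu_{n-1}\leq CZ_{n-1}\lambda$, then $\mu_{n-1}\leq CZ_n\lambda$, and invariance gives $\mu_n\leq CZ_n\lambda$. Hence
\begin{equation}\label{work}
\E e^{-W_n}\leq C\qquad\text{for all }n\geq m.
\end{equation}

Now set $A_n=\varphi_n-T_nW_n$. Then $A_m=\varphi_m$ and
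\[
A_{n+1}-A_n=(T_n-T_{n+1})W_n=\theta_n(\varphi_n-A_n).
\]
The last expression shows that $A_{n+1}$ is a convex combination of $A_n$ and $\varphi_n$, so $A_n\leq\varphi^*$. The middle one, with \eqref{work} and $W^-\leq e^{-W}$, gives
\[
\E\sum_{n\geq m}(A_{n+1}-A_n)^-\leq C\sum_{n\geq m}(T_n-T_{n+1})=CT_m.
\]
So, almost surely, $A_n$ has a finite limit $A_\infty$ and $\sum\theta_n|\varphi_n-A_n|<\infty$. Also $\E(\varphi_m-A_\infty)^+\leq CT_m$. Finally, \eqref{work} gives $\P(\varphi_n<A_n-\epsilon)\leq Ce^{-\epsilon/T_n}$, which is summable because $T_n\log n\to0$. Thus $L\geq A_\infty$ almost surely, and (a) and (b) follow.
\end{proof}

For Theorem \ref{th5} we need three facts about kernels satisfying $(C_2)$ and $(C_3)$. We drop the index $n$ within an epoch and set $p(h)=\int_h^1f$. Then $p(h)/\alpha\to\int_h^1f_\infty$ for $h>0$. Since $p\leq1/2$, this forces $\alpha_n\to0$. Monotonicity of $f$ gives $1/2\leq m_n\leq1$. If $y\in[0,1]$ is the coordinate proposed from $x\in[0,1]$ with input $u$, it follows that
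\begin{gather}
y\geq x+h\ \Rightarrow\ 1-u\leq2p(h),\qquad y\leq x-h\ \Rightarrow\ u\leq2p(h),\label{q1}\\
h\leq r\leq1-x\ \text{ and }\ 1-u\leq p(h)-p(r)\ \Rightarrow\ y\geq x+h.\label{q2}
\end{gather}
Moreover, for each $r\in(0,1)$ there is a $c_r\in(0,1]$, independent of $n$, such that
\begin{equation}\label{q3}
p\big(\min(h/r,r/2)\big)-p(r)\geq c_r\,p(h)\qquad(0\leq h\leq1).
\end{equation}
By monotonicity it is enough to check this for $h\leq r^2/2$. The left side is then $r^{-1}\int_h^{r^2}f(s/r)\dd s\geq D^{-j}\int_h^{r^2}f$, where $j=\lceil\log_2(1/r)\rceil$. Since $p(r^2)\leq f(r^2)\leq2r^{-2}\int_h^{r^2}f$, \eqref{q3} follows.

The next lemma says that a long run of small proposals cannot pass near a regular point.

\begin{lemma}\label{lem4}
Under the assumptions of Theorem \ref{th5}, let $\varphi$ be continuous. Then $\sum|\varphi_n-\varphi_{n-1}|<\infty$. For each regular point $z$ there is a $\rho\in(0,1)$ such that the following holds for every $\eta>0$ and all large $k$. If $J$ is a range in epoch $k$ with $|J|\geq\eta/\alpha$, and $\|Y^n-X^{n-1}\|\leq\rho$ for all $n\in J$, then $X^n\notin B_\rho(z)$ for all $n\in\bar J$.
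\end{lemma}

\begin{proof}
The first claim follows from \eqref{basic}, because $\sum\ell_n<\infty$ and $\varphi$ is bounded. Thus $\Delta_k:=\sum_{n\geq b^k}|\varphi_n-\varphi_{n-1}|\to0$.

By symmetry assume $z_i<1$ and $\partial_i\varphi(z)>0$. Choose $r\in(0,1)$ so small that, on $B_r(z)$, $\varphi$ is $C^1$, $x_i\leq1-r$ and $\partial_i\varphi\geq r(1+\sum_{j\neq i}|\partial_j\varphi|)$. For $x,y\in B_r(z)$ and $h>0$ we then have
\begin{equation}\label{gain}
y_i-x_i\geq h/r\ \text{ and }\ |y_j-x_j|\leq h\text{ for all }j\neq i\quad\Rightarrow\quad\varphi(y)-\varphi(x)\geq h.
\end{equation}

Let $\rho<r/2$. Let $J'$ be a range in epoch $k$ on which $X^{n-1}\in B_{r/2}(z)$ and $\|Y^n-X^{n-1}\|\leq\rho$. For $0<h<1$ set
\[
N(h)=\#\{n\in J':\|Y^n-X^{n-1}\|\geq h\},\qquad G(h)=\#\{n\in J':\varphi_n-\varphi_{n-1}\geq h\}.
\]
The constants below do not depend on $\rho$, $k$, $J'$ or $h$. By \eqref{q1} and Lemma \ref{lem2}, $N(h)\leq C(|J'|p(h)+1)$.

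Define $h_0$ by $p(h_0)=1/10$ and let $h\geq h_0$. Consider $n\in J'$ with $1-u_i^n\leq c_rp(h)$ and $u_j^n\in[1/4,3/4]$ for $j\neq i$. By \eqref{q1}, the proposal moves each coordinate $j\neq i$ by less than $h_0$. By \eqref{q2} and \eqref{q3}, it increases coordinate $i$ by at least $\min(h/r,r/2)$, hence by at least $h/r$ since $\rho<r/2$. By \eqref{gain}, $n$ is counted in $G(h)$. Lemma \ref{lem2} gives
\begin{equation}\label{G}
G(h)\geq c|J'|p(h)-C.
\end{equation}
For $h<h_0$ we have $G(h)\geq G(h_0)$ and $p(h)\leq5p(h_0)$, so \eqref{G} holds for all $h$ after decreasing $c$. Therefore $N\leq C_1(G+1)$ for a constant $C_1$. Integrating over $h\in(0,\rho]$ yields
\begin{equation}\label{length}
\sum_{n\in J'}\|Y^n-X^{n-1}\|\leq C_1(\Delta_k+\rho).
\end{equation}

Take $\rho=r/(4C_1+4)$ and $k$ so large that $\Delta_k\leq\rho$. Let $J$ be as in the statement, and suppose that $X^j\in B_\rho(z)$ for some $j\in\bar J$. Consider the largest range in $\bar J$ that contains $j$ and on which $X^n\in B_{r/2}(z)$. By \eqref{length}, $\|X^n-z\|\leq(2C_1+1)\rho=r/2-\rho$ on this range. One more step in either direction would stay in $B_{r/2}(z)$, so the range is all of $\bar J$. Hence \eqref{G} applies with $J'=J$. Fix $h>0$ with $c\eta\int_h^1f_\infty>C+1$. For large $k$, \eqref{G} gives $G(h)\geq1$ while $\Delta_k<h$, a contradiction.
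\end{proof}

The last lemma is the usual transversality argument.

\begin{lemma}\label{lem5}
Let $\psi\in C^2(\R^d)$ have no stationary point on the boundary of $\X$. Then $\psi_c(x)=\psi(x)+\langle c,x\rangle$ satisfies $(D_2)$ for almost every $c$ in a neighbourhood of $0$.
\end{lemma}

\begin{proof}
Partition $\X$ into its relatively open faces, including the interior and the vertices. Call a point critical if it is a critical point of the restriction of $\psi_c$ to its face; vertices are always critical. By Sard's theorem, applied to the gradient on each face, all critical points are non-degenerate for almost every $c$. Two distinct non-degenerate critical points are locally $C^1$ functions $x(c)$ and $x'(c)$. The gradient of $c\mapsto\psi_c(x(c))-\psi_c(x'(c))$ is $x(c)-x'(c)\neq0$, so this function vanishes only on a null set. Countably many such local branches cover all pairs. Hence the critical values are distinct for almost every $c$.

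By compactness, $\psi_c$ has no stationary point on the boundary when $c$ is small. A stationary point is then an interior critical point, and its level set contains no other critical point. This gives $(D_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Fix $\varphi\in\Phi$ and $l<\varphi^*$, and let $B=\{\varphi>l\}$ and $L=\liminf\varphi_n$. We show that $\P(L<l)=0$.

By $(A_1)$ we may generate $Y^n$ by tossing an independent coin with success probability $\kappa_n\lambda(B)$. On success $Y^n$ is uniform on $B$, and otherwise it is drawn from the remaining part of $K_n$. Call $n$ a \emph{renewal} if the coin succeeds and $\varphi_{n-1}\leq l$. The proposal is then accepted, so $X^n$ is uniform on $B$ given the past. Let $N_j\geq j$ be the $j$th renewal. Conditioning on the value of $N_j$ and using Lemma \ref{lem3}(a), we get
\[
\E\big[(l-L)^+;N_j<\infty\big]\leq\frac{T_j}{\zeta\lambda(B)}\to0\qquad(j\to\infty).
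\]
So there are almost surely finitely many renewals on $\{L<l\}$. By the conditional Borel--Cantelli lemma,
\begin{equation}\label{low}
\sum_n\kappa_{n+1}\ind\{\varphi_n\leq l\}<\infty\quad\text{almost surely on }\{L<l\}.
\end{equation}

Let $N$ be the first time a proposal is accepted. Given $N=m$, the state $X^m$ has a bounded density by $(A_2)$, so Lemma \ref{lem3}(b) applies. If $N=\infty$, then $\varphi_n=L$ for all $n$. In both cases
\begin{equation}\label{high}
\sum_n\theta_n\ind\{\varphi_n>l\}<\infty\quad\text{almost surely on }\{L<l\}.
\end{equation}
If $\P(L<l)>0$, adding \eqref{low} and \eqref{high} gives $\sum\min(\kappa_{n+1},\theta_n)<\infty$, contrary to \eqref{logcool}. \qed

\subsection{Proof of Theorem \ref{th3}}

We verify \eqref{hit}. Let $B=\{\varphi>l\}$, $\delta=\lambda(B)/(8d)$ and $N=b^{dR+t}$. For $h>0$ and $y=F_{K_n}^{-1}(x,u)$, the definition of a quantile gives
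\begin{equation}\label{corner}
y_i\leq x_i-h\ \Rightarrow\ u_i\leq\eta_n(h),\qquad y_i\geq x_i+h\ \Rightarrow\ u_i\geq1-\eta_n(h).
\end{equation}

Let $I$ be a block of length $N$. Condition on the past before $I$, and let $x$ be the current state. The slabs $\{y:|y_i-x_i|<2\delta\}$ have total volume at most $\lambda(B)/2$. So for some $s\in\{-1,1\}^d$ the set
\[
B'=\{y\in B:s_i(y_i-x_i)\geq2\delta\text{ for all }i\}
\]
has volume at least $2^{-d-1}\lambda(B)$. Let $Q$ be the cube whose $i$th side is $[0,b^{-R})$ if $s_i=-1$ and $[1-b^{-R},1)$ if $s_i=1$. By the net property there is an $n\in I$ with $u^n\in Q$, and $U^n$ is uniform on $Q$.

Each $U^k$ has density at most $b^{dR}$. By \eqref{corner}, step $k$ has length at least $\delta/N$ with probability at most $2db^{dR}\eta_k(\delta/N)$. Hence, outside a fixed finite set of blocks, $\eta_n(\delta)<b^{-R}$ and the event $\|X^{n-1}-x\|\leq\delta$ has conditional probability at least $1/2$. On this event, \eqref{corner} shows that $\{u:F_{K_n}^{-1}(X^{n-1},u)\in B'\}$ is contained in $Q$. The volume of this set is $K_n(X^{n-1},B')\geq\kappa_n\lambda(B')$.

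With $c_0=2^{-d-2}\lambda(B)$, some proposal in $I$ therefore falls in $B$ with conditional probability at least $c_0\kappa_n\geq c_0\kappa(I+N)/N$. As $I$ runs over the non-exceptional blocks contained in a range $J$, the translates $I+N$ cover all but a bounded number of elements of $J$. Since $\kappa_n\leq1$, multiplying the conditional probabilities of failure gives \eqref{hit} with $c=c_0/N$. \qed

\subsection{Proof of Theorem \ref{th4}}

We first choose which proposals are to be accepted, in such a way that all late proposals miss a fixed ball. We then build a function that produces these decisions and has its maximum in that ball.

\paragraph{Step 1: the quantile maps.} For $x\in\R$, the Cauchy law with centre $x$ and scale $\sigma$, conditioned on $[0,1]$, has quantile function
\[
q_\sigma(x,u)=x+\sigma\tan\big\{(1-u)\arctan(-x/\sigma)+u\arctan((1-x)/\sigma)\big\}.
\]
Let $g_n=q_{\sigma_n}(\cdot,u_1^n)$. This map is real analytic from $\R$ to $[0,1)$. It tends to $u_1^n$ at infinity, where the conditioned law becomes uniform. It is not constant if $u_1^n>0$, since then $g_n(0)<u_1^n<g_n(1)$. According as $u_1^n\leq1/2$ or $u_1^n\geq1/2$,
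\begin{equation}\label{ends}
g_n(0)\leq\sigma_n\quad\text{or}\quad g_n(1)\geq1-\sigma_n.
\end{equation}
Let $\mathcal G$ be the countable set of finite compositions of the $g_n$, including the identity. Let $E$ be the set of points at which two different functions in $\mathcal G$ agree. By analyticity, $E$ is countable. Fix $x^0$ as in the statement.

For $\sigma\leq1$ and $x\in[0,1]$, the conditioned density at $y$ is between one and four times $\sigma/\{\pi(\sigma^2+(y-x)^2)\}$. In particular it is at least $\sigma/(2\pi)$, and
\begin{equation}\label{jump}
q_\sigma(x,u)\leq x-h\ \Rightarrow\ u\leq2\sigma/h,\qquad q_\sigma(x,u)\geq x+h\ \Rightarrow\ 1-u\leq2\sigma/h.
\end{equation}

Call $g=q_\sigma(\cdot,u)$ a \emph{left hop} if it sends some $x\in[0,1]$ to a point of $[0.3,0.7]$ at least $0.1$ to the left of $x$. Define right hops symmetrically. A left hop has $\sigma/30\leq u\leq20\sigma$. Let $\beta=10^{-6}$ and let $\sigma$ be small. For every centre in $[0,1]$, the mass of $[0,0.99]$ is at least $(99/\pi+o(1))\sigma>20\sigma$. For every centre in $[0.01,1]$, the mass of $[0,\beta]$ is less than $\sigma/30$. So a left hop sends $[0,1]$ into $[0,0.99]$, and $[0.01,1]$ into $[\beta,0.99]$. With the symmetric statement, this shows that for small scales
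\begin{equation}\label{two}
\text{the composition of two opposite hops sends $[0,1]$ into $[\beta,1-\beta]$.}
\end{equation}

\paragraph{Step 2: a path whose proposals miss a ball.} Choose $y^*\in(0,1)^d$ and $c_0\in(0,0.05]$ such that $y_1^*=0.9$ and $|y_i^*-x_i^0|\geq3c_0$ for $i\geq2$. Call $n$ \emph{dangerous} if $\min(u_i^n,1-u_i^n)\leq2\sigma_n/c_0$ for all $i$.

Let $s_k$ be the scale in epoch $k$, and let $w_k$ be the largest power of $b$ not exceeding $s_k^{-d}$. For large $k$ we have $1\leq w_k\leq b^k$, and we cut epoch $k$ into blocks of length $w_k$, called \emph{windows}. By Lemma \ref{lem2}, there is an integer $M_0$ such that each window contains at most $M_0$ dangerous times.

Choose $2M_0+1$ numbers in $(0.3,0.4)$ and as many in $(0.6,0.7)$, none of the form $g(x_1^0)$ with $g\in\mathcal G$. Call them \emph{sites}. The function $\psi(x,y)=(y-x)^{-1}-(1-x)^{-1}$ is strictly increasing in $x$ for $x<y<1$. We can therefore choose $\gamma\in(0,c_0)$ such that:
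\begin{itemize}
\item for each site $a$, the interval $[a-\gamma,a+\gamma]$ lies in $(0.3,0.4)\cup(0.6,0.7)$ and avoids the finite set $P=\{g_n(x_1^0):\sigma_n\geq\beta\}$;
\item the compact sets $\psi([a-\gamma,a+\gamma]\times[0.9-\gamma,0.9+\gamma])$ are disjoint for different sites $a$.
\end{itemize}
Say that $n$ \emph{threatens} $a$ if $n$ is dangerous and $|g_n(x)-0.9|\leq\gamma$ for some $x$ with $|x-a|\leq\gamma$. In that case $\pi(1-u_1^n)/\sigma_n=\psi(x,g_n(x))+o(1)$, uniformly in $x$. So a large $n$ threatens at most one site. Let $C_a=B_\gamma((a,x_2^0,\dots,x_d^0))$. A proposal from $C_a$ into $B_\gamma(y^*)$ moves every coordinate by at least $c_0$. By \eqref{jump}, it can only occur at a time that threatens $a$.

Number the windows $I_1,I_2,\dots$ from the start of a sufficiently late epoch $k_0$. Set $z^0=x^0$ and $n_0=0$. Given $z^{j-1}$, choose a site $a_j$ that is not threatened during $I_j\cup I_{j+1}$. Take it from the upper group if $z_1^{j-1}\leq1/2$, and from the lower group otherwise. With $k$ the epoch of $I_j$, choose $n_j\in I_j$ such that $|g_{n_j}(z_1^{j-1})-a_j|\leq s_k^{1/2}$ and, for $i\geq2$,
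\[
u_i^{n_j}\in[5/8,3/4]\ \text{ if }z_i^{j-1}\leq x_i^0,\qquad u_i^{n_j}\in[1/4,3/8]\ \text{ otherwise.}
\]
These conditions define a box of inputs of volume at least $8^{1-d}s_k^{3/2}/\pi$. Because $d\geq2$, we have $w_ks_k^{3/2}\to\infty$, so $n_j$ exists by Lemma \ref{lem2}. Let $z^j$ be the proposal made from $z^{j-1}$ at time $n_j$.

Locally uniformly on $(0,1)^2$, $(q_\sigma(x,u)-x)/\sigma\to\tan(\pi(u-1/2))$ as $\sigma\to0$. By induction, each coordinate $i\geq2$ moves by at most $2s_k$, upwards if it is at most $x_i^0$ and downwards otherwise, and it stays within $2\sup_{k\geq k_0}s_k$ of $x_i^0$. It converges: either it is eventually monotone, or it crosses $x_i^0$ infinitely often and tends to $x_i^0$. Hence $z^j\in C_{a_j}$ for $j\geq1$. Also $\dist(z^j,S)\to0$ for a finite set $S\subset\X$ whose points have sites as first coordinates. The maps $g_{n_j}$ are hops in alternating directions.

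Let $y^n$ be the proposal made from $z^j$ at time $n$, for $n_j<n\leq n_{j+1}$. By the choice of $a_j$,
\begin{equation}\label{miss}
y^n\notin B_\gamma(y^*)\qquad\text{for all }n>n_1.
\end{equation}

\paragraph{Step 3: no coincidences.} We claim that $y^m=z^j$ implies $m=n_j$. Let $G_j=g_{n_j}\circ\dots\circ g_{n_1}$, with $G_0$ the identity, and let $n_i<m\leq n_{i+1}$. Since $x_1^0\notin E$, the equality $y^m=z^j$ gives $g_m\circ G_i=G_j$ on $\R$. The map $G_{\min(i,j)}$ is not constant, so by analyticity it can be cancelled on the right. There are three cases.
\begin{itemize}
\item If $j\leq i$, a map with values in $[0,1)$ equals the identity on $\R$, which is impossible.
\item If $j\geq i+2$, then \eqref{two} gives $g_m([0,1])\subseteq[\beta,1-\beta]$, so $\sigma_m\geq\beta$ by \eqref{ends}. Then $m$ precedes epoch $k_0$, so $i=0$ and $z_1^j\in P$. This contradicts the choice of $\gamma$.
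\item If $j=i+1$, then $g_m=g_{n_j}$. The limits at infinity give $u_1^m=u_1^{n_j}$, so $m=n_j$.
\end{itemize}
This proves the claim. By the choice of the sites, $S$ contains neither $x^0$ nor any $y^n$. So $\Gamma=S\cup\{z^j:j\geq0\}$ is compact, and the $z^j$ are distinct isolated points of it. Moreover $\delta_n:=\dist(y^n,\Gamma)>0$ for every $n$ in $\mathcal R=\{1,2,\dots\}\setminus\{n_1,n_2,\dots\}$.

\paragraph{Step 4: the objective function.} Since $\ell_n\leq T_n\log(bn)\to0$, the function
\[
\omega(s)=s+\sup_{n\in\mathcal R}\ell_n\min(1,s^+/\delta_n)
\]
is continuous and strictly increasing, with $\omega(s)=s$ for $s\leq0$. Choose a decreasing sequence $(e_j)_{j\geq0}$ such that $0<e_j\leq\dist(z^j,\Gamma\setminus\{z^j\})$, and $\omega(e_j)<\delta_n$ for all $n\in\mathcal R$ with $n<n_{j+1}$. By \eqref{miss}, there are $y^\circ\in B_{\gamma/2}(y^*)$ and $\Lambda\geq2$ such that $\Lambda\|y-y^\circ\|\geq2$ for $y=x^0$ and for every $y=y^n$. Define $\varphi=-\omega\circ\rho$, where
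\[
\rho(x)=\min\Big\{\Lambda\|x-y^\circ\|-1,\ \dist(x,S),\ \inf_{j\geq0}\big(e_j+2^j\|x-z^j\|\big)\Big\}.
\]
Away from $S$, the infimum is locally a minimum of finitely many terms. The minimum of the last two terms lies between $0$ and $\dist(x,S)$, so it is also continuous at the points of $S$. Thus $\varphi$ is continuous, and $\varphi^*=\varphi(y^\circ)=1$.

By construction $\rho(z^j)=e_j$, and $\rho(y^n)\geq\delta_n$ for $n\in\mathcal R$. Hence $\varphi(z^j)$ is negative and increasing in $j$, while for $n_j<n<n_{j+1}$,
\[
\varphi(y^n)\leq-\delta_n-\ell_n<\varphi(z^j)-\ell_n.
\]
By induction, the algorithm applied to $\varphi$ proposes $Y^n=y^n$ and accepts exactly at the times $n_j$. So $\varphi_n<0$ for all $n$.

\paragraph{Step 5: condition $(D_1)$.} The level sets to consider are $\{\rho=s\}$ for $-1<s\leq1$. For $s\leq0$, this is the part in $\X$ of the boundary of one cube, together with a finite set.

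For $s>0$, the set $\{\rho\leq s\}$ is the part in $\X$ of a union of closed cubes, and $\{\rho<s\}$ is the part in $\X$ of the union of their interiors. The cubes centred at $y^\circ$ and at the points of $S$ have radius at most 1. The cube centred at $z^j$, present when $e_j\leq s$, has radius at most $2^{-j}$. All but finitely many of the latter lie within distance less than $s$ of $S$ and can be discarded.

In both cases the level set is a finite union of closed boxes of volume zero. By inclusion--exclusion, the volume of its $\epsilon$-neighbourhood in $\X$ is a polynomial in $\epsilon$ for small $\epsilon$, so its Minkowski content exists. The boundary of a cube of radius $r$ contributes at most $4d(2r)^{d-1}$. Since $d\geq2$, the content is at most $d2^{d+1}(1+|S|+\sum_j2^{-j})$, uniformly in $s$. \qed

\subsection{Proof of Theorem \ref{th5}}

(i) By Lemma \ref{lem4}, $\varphi_n$ has a limit $l$. Suppose that $l<\varphi^*$. We work along a sequence of epochs $k$ on which $b^k\alpha^d\to\infty$, and we pass to further subsequences freely. Let $\tilde u_i^n$ be the representative of $u_i^n$ modulo 1 in $[-1/2,1/2)$. Fix $w\in(\R\setminus\{0\})^d$, to be chosen later. Lemma \ref{lem2}, applied to boxes of side $\alpha(b^k\alpha^d)^{-1/(2d)}$, gives times $n_k$ in epoch $k$ with $\tilde u^{n_k}/\alpha\to w$. We may assume that
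\[
X^{n_k-1}\to z,\qquad Y^{n_k}\to y,\qquad X^{n_k}\to z'\in\{z,y\}.
\]
Both $z$ and $z'$ lie in $\X_l$, and $\varphi(y)\leq l$ by \eqref{basic}.

We first show that $z$ or $z'$ is stationary. Otherwise, let $\rho$ be the smaller of the two radii given by Lemma \ref{lem4}, and set $\Theta=\|w\|+2+2\int_\rho^1f_\infty$. Choose $m$ with $\Theta\alpha\leq b^{-m}<b\Theta\alpha$. For large $k$, the block of length $b^m$ containing $n_k$ lies in epoch $k$. By $(U)$, every other $n$ in this block satisfies
\[
|\tilde u_i^n|\geq b^{-m}-|\tilde u_i^{n_k}|>2p(\rho)\qquad\text{for all }i.
\]
So $\|Y^n-X^{n-1}\|<\rho$ by \eqref{q1}. At least $(b^m-1)/2\geq1/(4b\Theta\alpha)$ of these times lie on one side of $n_k$. Lemma \ref{lem4} then gives $X^{n_k-1}\notin B_\rho(z)$ or $X^{n_k}\notin B_\rho(z')$ for all large $k$, a contradiction.

Thus $\X_l$ contains a stationary point $a$. By $(D_2)$ it is unique, hence independent of $w$, and it is interior. We have shown that
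\begin{equation}\label{alt}
z=a\quad\text{or}\quad y=a.
\end{equation}
Near a regular point $\varphi$ is strictly monotone in one coordinate, so $\X_l$ has volume zero by Fubini's theorem.

Next we relate $w$ to $(z,y)$. For distinct $\xi,\xi'\in[0,1]$ define
\[
\Psi(\xi,\xi')=\int_{\xi-\xi'}^{\xi}f_\infty\quad\text{if }\xi'<\xi,\qquad
\Psi(\xi,\xi')=-\int_{\xi'-\xi}^{1-\xi}f_\infty\quad\text{if }\xi'>\xi.
\]
We claim that
\begin{equation}\label{limit}
z_i\in(0,1)\quad\Rightarrow\quad y_i\neq z_i\ \text{ and }\ w_i=\Psi(z_i,y_i).
\end{equation}
By symmetry let $w_i>0$. Since $1-m_n(x)=p(x)+p(1-x)$, the normalizing constant at $X_i^{n_k-1}$ tends to 1. Hence
\[
\alpha^{-1}\int_0^{Y_i^{n_k}}f(s-X_i^{n_k-1})\,\dd s\to w_i.
\]
Fatou's lemma and $\int_0^1f_\infty=\infty$ force $y_i<z_i$. Local uniform convergence then gives \eqref{limit}.

We can now choose $w$. Let $\mathcal N$ be the set of $w'\in\R^d$ for which there is an $x\in\X_l$ such that $x_i\neq a_i$ and $w_i'=\Psi(x_i,a_i)$ whenever $x_i\in(0,1)$. The set $\X_l$ contains no vertex and is null in every other face, including $\X$ itself. Also $\Psi(\cdot,a_i)$ is $C^1$ on $(0,1)\setminus\{a_i\}$. Treating each face separately, we see that $\mathcal N$ is a null set.

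On the other hand, the map $x\mapsto(\Psi(a_i,x_i))_i$ is injective and open on $\{x\in(0,1)^d:x_i\neq a_i\text{ for all }i\}$. So this set contains a point $y^*$ with $\varphi(y^*)>l$ whose image is not in $\mathcal N$. Take this image as $w$. If $y=a$, then \eqref{limit} gives $w\in\mathcal N$. If $z=a$, then \eqref{limit} and $\Psi(a_i,0)=\Psi(a_i,1)=0$ give $y=y^*$, although $\varphi(y)\leq l$. Both cases of \eqref{alt} are impossible, so $l=\varphi^*$.

(ii) Among the first $b^{dm}$ points, only $u^0$ lies in $[0,b^{-m})^d$. Taking the least $m$ with $n<b^{dm}$ gives $\|u^n\|\geq n^{-1/d}/b$ for $n\geq1$. Let $\gamma\leq1/4$. By \eqref{q1}, a proposal from $[1-\gamma,1]^d$ into $[0,\gamma]^d$ requires $\|u^n\|\leq2p(1-2\gamma)\leq4\gamma D\alpha_n$. Since $n\alpha_n^d$ is bounded, we can fix $\gamma$ so small that this never happens.

Let $\chi_0$ and $\chi_1$ be smooth non-negative functions with maximum 1, supported in $(0,\gamma)^d$ and $(1-\gamma,1)^d$ respectively. Let $H=d+1+\sum\ell_n$ and
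\[
\varphi(x)=-\sum_{i=1}^d(x_i-1/2)^2+2H\chi_0(x)+H\chi_1(x)+\langle c,x\rangle.
\]
By Lemma \ref{lem5}, we can choose $c$ with $\|c\|\leq1/(4d)$ such that $(D_2)$ holds. Start at a point where $\chi_1=1$. By \eqref{basic}, $\varphi_n\geq\varphi_0-\sum_k\ell_k>1/4$, so $X^n$ always lies in one of the two corner cubes. It therefore stays in $[1-\gamma,1]^d$, where $\varphi\leq H+1/4<\varphi^*$. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

For the Student kernel, the normalizing integral is of order $\sigma_n^{-\nu}$, and we may take $D=2^{\nu+1}$ and $f_\infty(h)=h^{-\nu-1}$. For Ingber's kernel, the normalizing integral is $2\log(1+1/\sigma_n)$, and we may take $D=2$ and $f_\infty(h)=1/h$. This gives $\alpha_n\asymp a_n$ and the claim about $(C_3)$. Each coordinate density is at least $\alpha_n$, which gives $(A_1)$. Condition $(C_1)$ follows from $\eta_n(\delta)\leq4\int_\delta^1f_n=O(\alpha_n)$.

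For $(A_2)$ in the Student case, let $k_n$ be the product of the untruncated densities. Then $Z_n(x)$ is the product of the standard Student probabilities of the intervals $[-x_i/\sigma_n,(1-x_i)/\sigma_n]$, which grow with $n$. For Ingber's kernel let $k_n(x,y)=\prod_if_n(y_i-x_i)$. With $r=\log(1+1/\sigma_n)$ we have
\[
\int_0^xf_n=\frac{\log(1-x+xe^r)}{2r}.
\]
The numerator is convex in $r$ and vanishes at $r=0$, so the ratio is non-decreasing in $r$. Hence $Z_n$ is non-decreasing in $n$. In both cases $Z_1$ is continuous and positive on $\X$, and $Z_n\leq1$.

If $\eta=0$, consistency follows from Theorem \ref{th2} and Remark \ref{rem2}. Let $\eta>0$ and $d\geq2$, and take $\varphi(x)=x_1$ and $\delta=\min(\eta,1)/4$. When $\varphi_{n-1}\geq1/2$, the conditional probability that $\varphi_{n-1}-\varphi_n\in[\delta,2\delta]$ is at least
\[
\delta\alpha_ne^{-2\delta/T_n}\geq c'n^{-1/d}(n+1)^{-1/2}
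\]
for some $c'>0$. This is not summable. By the conditional Borel--Cantelli lemma, $\P(\varphi_n\to1)=0$. \qed

\end{document}
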